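\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{sectsty}
\sectionfont{\normalfont\scshape\centering}
\subsectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\LO}{\mathsf{LO}}
\newcommand{\rev}[1]{\overline{#1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{\large Proof of #1.}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{\bf How Many True Preferences Can Compromise-based Random Utility Models Identify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Petralia's compromise-based Random Utility Model, a decision maker moves a random number of her best alternatives to the bottom of her ranking, in reverse order. Her true preference is identified once she uses three such compromises. We determine how far this conclusion extends to populations with several true preferences, or types. Suppose that every type uses every compromise with some positive, unknown probability. On $n\geq3$ alternatives, aggregate choices always identify the set of types among populations with at most $k$ types if and only if $k\leq\min\{n-2,3\}$. For $n\geq4$, two types are identified even against populations of unrestricted size. This can fail with three types, and with two if a single compromise goes unused. Finally, when all compromises are used, two populations with the same choices and opposite unanimous rankings of a pair must each have at least $n/2$ types. For $n\geq4$ we construct such populations with at most $4n-6$ types.
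\end{abstract}

\section*{Introduction}

A person who holds back from what she likes best, because of a diet, a concern for fairness, or a lack of confidence, does not display her taste directly. \cite{Petralia2024} models such a decision maker (DM) as randomizing over the \textit{compromises} on her true preference. The $i$-th compromise sends her $i$ favorite alternatives to the end of the ranking and reverses them. His main identification theorem shows that the distortion can be undone: three compromises used with positive probability are enough to recover the true preference.

That theorem also covers aggregate data, provided that all subjects have the same taste. This is plausible for amounts of money, and much less so for dishes or tasks. When tastes differ, the experimenter has to separate two sources of variation, since a subject may reject an item either because she dislikes it or because she likes it too much. We ask how many true preferences, or \textit{types}, can then be recovered. Two examples show that compromise can both help and hinder this task. We write rankings as words, from best to worst.

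\begin{example}[\textit{Compromise reveals tastes}]\label{ex:reveal}
Let $X=\{a,b,c,d\}$ be a set of dishes. One population is split evenly between the types $abcd$ and $badc$, and another between $abdc$ and $bacd$. If nobody compromises, the two populations have the same choice frequencies on every menu. This is the classical example of \cite{Fishburn1998}. Now let every subject draw one of her four compromises uniformly. For instance, type $abcd$ draws from $abcd$, $bcda$, $cdba$, and $dcba$. Then $c$ is chosen from $\{a,c,d\}$ with probability $3/8$ in the first population and $2/8$ in the second.
\end{example}

\begin{example}[\textit{Compromise hides a dissenter}]\label{ex:hide}
The table describes two populations on the same dishes. Each entry, divided by $36$, is the joint probability of a type and of the index $i$ of the compromise.
\begin{center}
\begin{tabular}{c|cccc|cccc}
\hline
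&\multicolumn{4}{c|}{first population}&\multicolumn{4}{c}{second population}\\
type $\backslash\ i$&$0$&$1$&$2$&$3$&$0$&$1$&$2$&$3$\\
\hline
$bacd$&3&3&3&3&3&3&2&4\\
$dcba$&3&3&3&3&1&3&3&2\\
$bcda$&3&3&3&3&2&3&3&3\\
$abcd$&0&0&0&0&1&1&1&1\\
\hline
\end{tabular}
\end{center}
The two populations choose alike from every menu. Everybody in the first truly prefers $b$ to $a$, while one ninth of the second holds the opposite view.
\end{example}

Call a population \textit{full} if each of its types uses each compromise with positive probability. We show that both examples reflect general facts about full populations on $n\geq4$ alternatives. Two types are always identified, however many types a rival explanation uses. If $n\geq5$, three types are always identified against rivals with at most three types. There the guarantee ends, because Example~\ref{ex:hide} extends to every $n\geq4$. Hence Petralia's identification of the true preference extends to exactly $\min\{n-2,3\}$ preferences, even though the number of observed menus grows exponentially with $n$.

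We then ask how badly a welfare comparison can go wrong beyond this limit. Example~\ref{ex:hide} turns unanimity into disagreement. Turning it into the \textit{opposite} unanimity is also possible, and we show that the least number of types needed to do so grows linearly with $n$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} introduces populations. Identification is established in Subsection~\ref{sub:id}, its limits in Subsection~\ref{sub:limits}, and the bounds on reversals of unanimity in Subsection~\ref{sub:rev}. Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a set of $n\geq3$ \textit{items}. A \textit{menu} is a nonempty subset of $X$, and $\LO(X)$ is the set of strict linear orders on $X$. We write an order as a word $\sigma=x_1\cdots x_n$, best item first. Juxtaposition denotes concatenation, and $\rev{U}$ is the reverse of a word $U$. The restriction of $\sigma$ to $Y\subseteq X$ is $\sigma|_Y$, and $T|_Y=\{\sigma|_Y:\sigma\in T\}$ for $T\subseteq\LO(X)$.

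Let $\chi[\sigma](x,A)$ equal $1$ if $x$ is the best item of the menu $A$ according to $\sigma$, and $0$ otherwise. A \textit{Random Utility Model (RUM)} is a convex combination $\rho$ of the functions $\chi[\sigma]$ \citep{BlockMarschak1960}. If the words $U,U'$ order a set $S\subseteq X$, and $V,V'$ order $X\setminus S$, then
\begin{equation}\label{eq:exchange}
\chi[UV]+\chi[U'V']=\chi[UV']+\chi[U'V].
\end{equation}
Indeed, the choice from a menu depends only on the first word if the menu meets $S$, and only on the second otherwise. This well-known identity is the source of Fishburn's example.

\begin{definition}[\citealp{Petralia2024}]
For $\sigma=x_1\cdots x_n$ and $0\leq i\leq n-1$, the \textit{$i$-th compromise on $\sigma$} is
\[
\sigma_i=x_{i+1}\cdots x_n\,x_i\cdots x_1 .
\]
A \textit{compromise-based RUM} has the form $\rho=\sum_i Pr(i)\,\chi[\sigma_i]$, for some \textit{true preference} $\sigma\in\LO(X)$ and some probability distribution $Pr$ on $\{0,\dots,n-1\}$.
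\end{definition}

Thus $\sigma_0=\sigma$ and $\sigma_{n-1}=\rev\sigma$. By Theorem~3 of \cite{Petralia2024}, if $Pr$ is positive on at least three indices, then $(\sigma,Pr)$ is the only pair that generates $\rho$.

\section{Heterogeneous compromise-based RUMs}\label{sec:model}

\begin{definition}\label{def:pop}
A \textit{population} is a probability distribution $\mu$ on $\LO(X)\times\{0,\dots,n-1\}$. Its \textit{types} are the orders $\sigma$ whose \textit{share} $\sum_i\mu(\sigma,i)$ is positive. It is \textit{full} if $\mu(\sigma,i)>0$ for every type $\sigma$ and every $i$. It generates the RUM
\[
\rho_\mu=\sum_{\sigma,i}\mu(\sigma,i)\,\chi[\sigma_i].
\]
Two populations $\mu$ and $\mu'$ are \textit{equivalent} if $\rho_\mu=\rho_{\mu'}$.
\end{definition}

The experimenter knows neither the types nor their shares, and different types may randomize differently. Populations with one type generate exactly the compromise-based RUMs. Throughout, $T$ and $T'$ denote the sets of types of $\mu$ and $\mu'$.

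\subsection{Identification}\label{sub:id}

The model is preserved when items are removed.

\begin{lemma}\label{lem:restrict}
Let $\mu$ be a full population and let $Y$ be a menu. On the menus contained in $Y$, $\rho_\mu$ is generated by a full population on $Y$ whose set of types is $T|_Y$.
\end{lemma}

We can therefore start from small ground sets. On four items, three types need not be identified.

\begin{example}[\textit{An exception on four items}]\label{ex:exception}
Consider the following full populations, with all entries divided by $16$.
\begin{center}
\begin{tabular}{c|cccc||c|cccc}
\hline
$\mu$&$0$&$1$&$2$&$3$&$\mu'$&$0$&$1$&$2$&$3$\\
\hline
$abcd$&1&2&1&1&$adcb$&1&2&1&1\\
$badc$&1&2&2&1&$badc$&1&1&1&2\\
$dabc$&1&1&1&2&$dabc$&1&2&2&1\\
\hline
\end{tabular}
\end{center}
Collecting terms gives
\begin{align*}
16(\rho_\mu-\rho_{\mu'})={}&\chi[cdba]+\chi[dcab]-\chi[cdab]-\chi[dcba]\\
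&+\chi[bcda]+\chi[cbad]-\chi[bcad]-\chi[cbda].
\end{align*}
Each line vanishes by \eqref{eq:exchange}, so $\mu$ and $\mu'$ are equivalent.
\end{example}

The main step of our analysis is that no other configuration of at most three types behaves in this way.

\begin{lemma}\label{lem:four}
Let $n=4$, and let $\mu$ and $\mu'$ be equivalent full populations.
\begin{enumerate}[\rm(i)]
\item If $|T|\leq2$, then $T=T'$.
\item If $|T|=|T'|=3$ and $T\neq T'$, then the items can be named so that
\[
T=\{abcd,\,badc,\,dabc\}\quad\text{and}\quad T'=\{adcb,\,badc,\,dabc\}.
\]
\end{enumerate}
\end{lemma}

A parity argument shows that the exceptional configuration cannot be extended to a fifth item. This leads to our first theorem.

\begin{theorem}\label{thm:id}
Let $\mu$ and $\mu'$ be full populations such that $\rho_\mu$ and $\rho_{\mu'}$ agree on all menus with at most four items. Then $T=T'$ in each of the following cases:
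\begin{enumerate}[\rm(i)]
\item $n\geq4$ and $|T|\leq2$, with no restriction on $|T'|$;
\item $n\geq5$, $|T|\leq3$, and $|T'|\leq3$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:id} holds for all positive weights and all rankings. In particular, the types may differ by a single adjacent swap, and they may have compromises in common.

\begin{remark}\label{rem:weights}
The conclusion concerns the set of true preferences, and it cannot be strengthened to $\mu=\mu'$. If the types are $\sigma$ and $\rev\sigma$, weight can be moved between $(\sigma,0)$ and $(\rev\sigma,n-1)$, so their shares are not identified. If the types are $abcd$ and $badc$, then \eqref{eq:exchange} applies to their compromises $cdba$, $dcab$, $cdab$, and $dcba$. In that case the true preferences are identified although the distribution of the maximized orders is not.
\end{remark}

\subsection{Limits of identification}\label{sub:limits}

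Neither bound on the number of types in Theorem~\ref{thm:id} can be raised, however large $X$ is.

\begin{theorem}\label{thm:hide}
Let $n\geq4$, let $x$ and $y$ be distinct items, and let the word $Z$ order $X\setminus\{x,y\}$. Every full population with set of types
\[
T=\{\,yxZ,\ \rev Zyx,\ yZx\,\}
\]
is equivalent to a full population with set of types $T\cup\{xyZ\}$.
\end{theorem}

For these three types the failure occurs at all positive weights, so it cannot be dismissed as a numerical coincidence. We can now answer the question in the title. Say that the model \textit{identifies $k$ types} if any two equivalent full populations with at most $k$ types each have the same set of types.

\begin{corollary}\label{cor:threshold}
Let $n\geq3$ and $k\geq1$. The model identifies $k$ types if and only if $k\leq\min\{n-2,3\}$.
\end{corollary}

One might hope to go further when the shares and the randomization are known. One might also hope to replace fullness by a weaker requirement, like the three compromises that suffice for one type. The next result limits both possibilities. Given $T\subseteq\LO(X)$ and a distribution $Pr$ on $\{0,\dots,n-1\}$, let $\mu_{T,Pr}$ be the population that gives probability $Pr(i)/|T|$ to $(\sigma,i)$ for each $\sigma\in T$.

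\begin{theorem}\label{thm:known}
\begin{enumerate}[\rm(i)]
\item If $n\geq6$, there are disjoint sets $T$ and $T'$ of four orders each such that $\mu_{T,Pr}$ and $\mu_{T',Pr}$ are equivalent for every $Pr$.
\item If $n\geq4$ and $1\leq i\leq n-3$, there are disjoint sets $T$ and $T'$ of two orders each such that $\mu_{T,Pr}$ and $\mu_{T',Pr}$ are equivalent for every $Pr$ with $Pr(i)=0$.
\end{enumerate}
\end{theorem}

In part (i) the experimenter knows the number of types, their shares, and their common randomization, and still no order is sure to be a type. By part (ii) and Theorem~\ref{thm:id}, for $n\geq4$ the number of compromises per type that guarantees identification jumps from three to $n$ when a second type is admitted.

\subsection{Reversals of unanimity}\label{sub:rev}

For policy purposes it may be enough to learn the direction of a unanimous judgment. Say that two equivalent populations \textit{reverse unanimity} if there are items $x$ and $y$ such that all types of the first rank $x$ above $y$, and all types of the second rank $y$ above $x$. Giving everybody $x$ instead of $y$ then benefits all subjects under one explanation of the data, and harms them all under the other.

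\begin{theorem}\label{thm:reverse}
Let $n\geq4$.
\begin{enumerate}[\rm(i)]
\item If two equivalent full populations reverse unanimity, then each has at least $n/2$ types.
\item There are two equivalent full populations that reverse unanimity and have at most $4n-6$ types each.
\end{enumerate}
\end{theorem}

So a large ground set does protect the experimenter against the most serious error. If a full population has fewer than $n/2$ types and is unanimous on some pair, then no equivalent full population, of any size, is unanimous in the other direction. This bound is optimal up to a constant factor.

\section{Relation with the literature}\label{sec:lit}

The closest result is Theorem~3 of \cite{Petralia2024}, which settles identification for one true preference and any randomization. The case $k=1$ of Corollary~\ref{cor:threshold} follows from it. The rule for computing choice probabilities that we use in the proof of Theorem~\ref{thm:reverse} restates his Corollary~1. We know of no earlier identification result for this model with several true preferences.

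\cite{Falmagne1978} shows that a RUM determines, for each item, the distribution of the set of items ranked above it. We use this fact in Lemma~\ref{lem:four} and Theorem~\ref{thm:reverse}. \cite{Turansick2022} characterizes the RUMs with a unique representation, and \cite{CaradonnaTuransick2024} describe observational equivalence through exchanges like \eqref{eq:exchange}. Identification under restrictions on the support is studied by \cite{ApesteguiaBallesterLu2017}, \cite{ManziniMariotti2018}, and \cite{ChambersTuransick2025}. These papers concern the distribution of the orders that are actually maximized. Its uniqueness is not necessary for the identification of true preferences, by Remark~\ref{rem:weights}. Nor is it sufficient: it always holds when $n=3$, where the model does not identify two types.

Other work recovers latent types from different information. \cite{Dardanonietal2023} use the joint distribution of choices across menus. \cite{Kopsetal2026} identify the shares of a given list of behavioral types from knowledge of which alternatives each type can choose. Here only the choice frequencies of each menu are observed, and the list of types is the unknown.

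In statistics, the analogous task is to learn the central rankings of a mixture from sampled rankings \citep{Chierichettietal2015,MaoWu2022}. By Theorem~2.6 of \cite{MaoWu2022}, a mixture of $k$ rankings is determined, among such mixtures, by the distributions of its restrictions to sets of $2\lfloor\log_2k\rfloor+2$ items. The last step in the proof of Theorem~\ref{thm:id} is a version of their case $k\leq3$ for sets without weights. Most of our work lies in recovering the restricted types, which choice data do not display. The comparison of even and odd binary vectors in Theorem~\ref{thm:known}(i) is a standard device, also used by Mao and Wu. In their problem, observing larger sets of items eventually separates any two mixtures. In ours, the two populations agree on all menus.

\section{Concluding remarks}\label{sec:end}

For full populations on at least five items, the compromise-based model identifies three true preferences and does not identify four. A unanimous comparison is more robust, since the number of types needed to reverse it is of order $n$.

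These are worst-case statements, and they do not say that every population with many types is unidentified. Characterizing the larger sets of types that are identified remains open. So does the exact number of types needed to reverse unanimity, which Theorem~\ref{thm:reverse} places between $n/2$ and $4n-6$.

\section*{Appendix: Proofs}

\noindent\textbf{\large Proof of Lemma~\ref{lem:restrict}.}
Suppose that exactly $j$ of the first $i$ items of $\sigma$ belong to $Y$. Then $\sigma_i|_Y$ is the compromise on $\sigma|_Y$ with index $\min\{j,|Y|-1\}$. As $i$ goes from $0$ to $n-1$, this index takes every value in $\{0,\dots,|Y|-1\}$. So the image of $\mu$ under $(\sigma,i)\mapsto(\sigma|_Y,\min\{j,|Y|-1\})$ is the required population. \qed

\proofof{Lemma~\ref{lem:four}}
Let $X=\{a,b,c,d\}$. The compromises on $wxyz$ are $wxyz$, $xyzw$, $yzxw$, and $zyxw$. Hence
\begin{equation}\label{eq:owners}
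\text{$pqrs$ is a compromise on exactly the orders $pqrs$, $spqr$, $srpq$, $srqp$.}
\end{equation}
A type \textit{has head} $uv$ if one of its compromises begins with $uv$, and it \textit{has tail} $uv$ if one of them ends with $uv$. Thus $wxyz$ has heads $wx,xy,yz,zy$ and tails $yz,zw,xw$. The heads and tails of a set of types are those of its members. Let $O(T)$ be the set of all compromises on members of $T$. We use only two consequences of equivalence, which also hold with $T$ and $T'$ exchanged.
\begin{itemize}
\item[(E1)] $T$ and $T'$ have the same heads and the same tails.
\item[(E2)] If $pqrs\in O(T)\setminus O(T')$, then $qpsr\in O(T)$ and $pqsr,\,qprs\in O(T')$.
\end{itemize}
To prove them, let $\nu$ and $\nu'$ be the distributions of the maximized order $\sigma_i$ under $\mu$ and $\mu'$. By fullness, their supports are $O(T)$ and $O(T')$. With $\rho=\rho_\mu=\rho_{\mu'}$, we have
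\begin{align*}
\nu(pqrs)+\nu(pqsr)&=\rho(q,\{q,r,s\})-\rho(q,X),\\
\nu(pqrs)+\nu(qprs)&=\rho(r,\{r,s\})-\rho(r,\{p,r,s\})-\rho(r,\{q,r,s\})+\rho(r,X),
\end{align*}
and likewise for $\nu'$. This gives (E1). It also shows that $\delta=\nu-\nu'$ satisfies $\delta(pqrs)=-\delta(pqsr)=-\delta(qprs)=\delta(qpsr)$, which gives (E2). Applying (E2) and \eqref{eq:owners} to the order $cdba$, we obtain:
\begin{itemize}
\item[(E3)] If $abcd\in T\setminus T'$, then $T'$ contains one of $cdba$, $acdb$, $abdc$, or $T$ contains one of $dcab$, $bdca$, $badc$, $bacd$.
\end{itemize}

There are three \textit{splits} of $X$ into two pairs:
\[
P=\{\{a,b\},\{c,d\}\},\qquad Q=\{\{a,d\},\{b,c\}\},\qquad R=\{\{a,c\},\{b,d\}\}.
\]
A head or tail $uv$ lies \textit{in} the split containing $\{u,v\}$. The \textit{major} of $wxyz$ is the split containing $\{w,x\}$, and its \textit{minor} is the split containing $\{x,y\}$. Every claim below about particular types can be read from Table~\ref{tab:types}. We repeatedly use the following facts.
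\begin{itemize}
\item A type has three heads and two tails in its major, and these determine the type.
\item It has one head and one tail in its minor, and they are on disjoint pairs.
\item It has no head or tail in the third split, and it never has both tails $uv$ and $vu$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c||c|c|c}
\hline
type&heads&tails&type&heads&tails\\
\hline
\multicolumn{3}{c||}{major $P$, minor $Q$}&\multicolumn{3}{c}{major $P$, minor $R$}\\
\hline
$abcd$&$ab,bc,cd,dc$&$cd,da,ba$&$abdc$&$ab,bd,dc,cd$&$dc,ca,ba$\\
$badc$&$ba,ad,dc,cd$&$dc,cb,ab$&$bacd$&$ba,ac,cd,dc$&$cd,db,ab$\\
$cdab$&$cd,da,ab,ba$&$ab,bc,dc$&$cdba$&$cd,db,ba,ab$&$ba,ac,dc$\\
$dcba$&$dc,cb,ba,ab$&$ba,ad,cd$&$dcab$&$dc,ca,ab,ba$&$ab,bd,cd$\\
\hline
\multicolumn{3}{c||}{major $Q$, minor $P$}&\multicolumn{3}{c}{major $Q$, minor $R$}\\
\hline
$adcb$&$ad,dc,cb,bc$&$cb,ba,da$&$adbc$&$ad,db,bc,cb$&$bc,ca,da$\\
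$dabc$&$da,ab,bc,cb$&$bc,cd,ad$&$dacb$&$da,ac,cb,bc$&$cb,bd,ad$\\
$bcda$&$bc,cd,da,ad$&$da,ab,cb$&$bcad$&$bc,ca,ad,da$&$ad,db,cb$\\
$cbad$&$cb,ba,ad,da$&$ad,dc,bc$&$cbda$&$cb,bd,da,ad$&$da,ac,bc$\\
\hline
\multicolumn{3}{c||}{major $R$, minor $P$}&\multicolumn{3}{c}{major $R$, minor $Q$}\\
\hline
$acdb$&$ac,cd,db,bd$&$db,ba,ca$&$acbd$&$ac,cb,bd,db$&$bd,da,ca$\\
$cabd$&$ca,ab,bd,db$&$bd,dc,ac$&$cadb$&$ca,ad,db,bd$&$db,bc,ac$\\
$bdca$&$bd,dc,ca,ac$&$ca,ab,db$&$bdac$&$bd,da,ac,ca$&$ac,cb,db$\\
$dbac$&$db,ba,ac,ca$&$ac,cd,bd$&$dbca$&$db,bc,ca,ac$&$ca,ad,bd$\\
\hline
\end{tabular}
\caption{Heads and tails of the types on four items.}\label{tab:types}
\end{table}

\medskip\noindent\textbf{Part (i).}
By symmetry we may assume instead that $|T'|\leq2$. Suppose that $T\setminus T'$ contains a type, and name it $abcd$. By (E1), some member of $T'$ has two of the tails $cd,da,ba$. It is therefore $adcb$ or $dcba$.

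If $adcb\in T'$, another member of $T'$ must have tail $cd$ and heads $ab,cd$. Only $abcd$ does, a contradiction. If $dcba\in T'$, another member must have tail $da$ and head $cd$, so $T'=\{dcba,bcda\}$. By (E3), $T$ contains one of $dcab$, $bdca$, $badc$, $bacd$. These have tails $bd$, $ca$, $dc$, $db$ respectively, none of which is a tail of $T'$. This contradicts (E1).

Hence $T\subseteq T'$. In particular $|T|\leq2$, and the same argument gives $T'\subseteq T$.

\medskip\noindent\textbf{Part (ii).}
Let $|T|=|T'|=3$ and $T\neq T'$. We use (E1) without further mention.

\step{Step 1: the same splits occur as majors in $T$ and in $T'$.}
Otherwise, up to symmetry, $abcd\in T$ and no member of $T'$ has major $P$. Then the heads $ab$, $cd$, $dc$ belong to three different members of $T'$, all with minor $P$. The tail $cd$ must belong to the member with head $ab$, which is therefore $dabc$. The member with head $cd$ is $bcda$ or $acdb$, and the one with head $dc$ is $adcb$ or $bdca$. The last option is impossible, because $T'$ would lack one of the tails $da,ba$. So
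\[
T'=\{dabc,adcb,bcda\}\quad\text{or}\quad T'=\{dabc,adcb,acdb\}.
\]
In both cases neither $ba$ nor $ca$ is a head of $T'$.

In the first case, (E3) gives a member of $T$ with head $ba$ or $ca$, a contradiction. In the second, $T$ has tail $db$. The only type with this tail and with neither of the heads $ba,ca$ is $acdb$, so $acdb\in T$. The third member of $T$ must then have both tails $bc$ and $cb$, which is impossible.

\step{Step 2: more than one split occurs as a major.}
A type with major $P$ has exactly one head outside $P$, and this head determines it among such types. If all members of $T$ and $T'$ had major $P$, we would get $T=T'$.

\step{Step 3: not all three splits occur as majors.}
Suppose that they do. Then $T$ and $T'$ each have one member with each major. Call the two members with the same major \textit{partners}. Since a type is determined by its five heads and tails in its major,
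\begin{equation}\label{eq:partners}
\begin{gathered}
\text{if no member of $T$ has minor $S$, or no member of $T'$ has minor $S$,}\\
\text{then the partners with major $S$ are equal.}
\end{gathered}
\end{equation}
Take any unequal partners $\sigma\in T$ and $\tau\in T'$, and name the items so that $\sigma=abcd$. Write $T=\{\sigma,\kappa,\lambda\}$ and $T'=\{\tau,\kappa',\lambda'\}$, where $\kappa,\kappa'$ have major $Q$ and $\lambda,\lambda'$ have major $R$. We exclude the seven possible values of $\tau$.

\smallskip
(a) \textit{$\tau=badc$ or $\tau=cdab$.} The tails $cd,ba$ must come from $\kappa',\lambda'$, one from each. Likewise, the tails $dc,ab$ come from $\kappa,\lambda$, one from each. So these four types have minor $P$, and $\lambda\neq\lambda'$. But then no member of $T$ has minor $R$, which contradicts \eqref{eq:partners}.

\smallskip
(b) \textit{$\tau=bacd$ or $\tau=cdba$.} The first lacks the head $ab$ and the tail $ba$ of $\sigma$. The second lacks the head $dc$ and the tail $cd$. In either case one type with minor $P$ cannot supply both, so $\kappa'$ and $\lambda'$ both have minor $P$. Thus no member of $T'$ has minor $Q$. It follows that $\kappa=\kappa'$ and that this type has tail $da$, so $\kappa\in\{adcb,bcda\}$. Now no member of $T$ has minor $R$, so $\lambda=\lambda'$. If $\tau=bacd$, then $\lambda$ must have both heads $ab$ and $ba$. If $\tau=cdba$, it must have both tails $cd$ and $dc$. Neither is possible for a type with minor $P$.

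\smallskip
(c) \textit{$\tau=dcab$.} Exchange $T$ and $T'$, and rename the items so that $\tau$ becomes $abcd$. Then $\sigma$ becomes $cdba$, and (b) applies.

\smallskip
Cases (a)--(c) apply to every pair of unequal partners. Hence any two partners are equal, are reverses of each other, or differ by a swap of their last two items.

\smallskip
(d) \textit{$\tau=abdc$.} To have tail $cd$, $T'$ must contain $dabc$ or $dbac$, and its remaining member must have tail $da$. To have tail $dc$, $T$ must contain $cbad$ or $cabd$, and its remaining member must have tail $ca$. No type with tail $da$ or $ca$ has head $ba$. So $T'$ has head $ba$ exactly when $dbac\in T'$, and $T$ has it exactly when $cbad\in T$. Two possibilities remain.

If $dabc\in T'$ and $cabd\in T$, then $\lambda'$ has tail $da$, so $\lambda'=acbd$. This is not an admissible partner of $\lambda=cabd$. If $dbac\in T'$ and $cbad\in T$, then $\kappa'$ is a partner of $cbad$ with tail $da$, so $\kappa'=cbda$. But $T'=\{abdc,cbda,dbac\}$ lacks the head $bc$ of $\sigma$.

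Hence any two partners are equal or are reverses of each other.

\smallskip
(e) \textit{$\tau=dcba$.} To have head $cd$, $T'$ must contain $bcda$ or $acdb$. To have head $ba$, $T$ must contain $cbad$ or $dbac$. If $\kappa'=bcda$, then $\kappa\in\{bcda,adcb\}$, so $\lambda=dbac$, and $T$ lacks the tail $ad$ of $\tau$. If $\lambda'=acdb$, then $\lambda\in\{acdb,bdca\}$, so $\kappa=cbad$ and $\kappa'\in\{cbad,dabc\}$. Then $T'$ lacks the tail $da$ of $\sigma$.

\step{Step 4: the remaining case.}
Exactly two splits occur as majors. Call a type \textit{special} if its minor is the third split, and \textit{common} if it belongs to $T\cap T'$. The \textit{mate} of $wxyz$ is $xwzy$. The next two claims also hold with $T$ and $T'$ exchanged.

\smallskip
\textit{Claim A. Every special member of $T$ is common.}
Suppose that $wxyz\in T\setminus T'$ is special, so the split containing $\{x,y\}$ is not a major. By \eqref{eq:owners}, an order $pqrs$ with $\{p,q\}=\{x,y\}$ can be a compromise on a member of $T\cup T'$ only if that member is $spqr$. Hence $xyzw\in O(T)\setminus O(T')$, and (E2) gives $zyxw\in T$ and $wyxz,\,zxyw\in T'$. The types $wxyz$ and $zyxw$ together have all four heads in the split containing $\{w,x\}$. The types $wyxz$ and $zxyw$ have none of them, and the third member of $T'$ has at most three. This is a contradiction.

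\smallskip
\textit{Claim B. If $\sigma\in T$ is not common, then $T$ has another member with the same major, which is special or is the mate of $\sigma$.}
Name the items so that $\sigma=abcd$. By Claim A, the majors are $P$ and $Q$. So $acdb$ and $bdca$ do not occur in $T\cup T'$. The types $cdba$ and $abdc$ are special, so they belong to $T$ if they belong to $T'$. By (E3), $T$ therefore contains one of
\begin{equation}\label{eq:companions}
badc,\quad abdc,\quad bacd,\quad cdba,\quad dcab .
\end{equation}
The first is the mate of $\sigma$ and the others are special. This proves the claim.

\smallskip
Pick $\sigma\in T\setminus T'$ and $\tau\in T'\setminus T$, and name the items so that $\sigma=abcd$. Neither is special, and the majors are $P$ and $Q$. Write $T=\{\sigma,\kappa,\lambda\}$, where $\kappa$ is in the list \eqref{eq:companions}. Then $\lambda$ is the only member of $T$ with major $Q$, so it is common by Claim B. Likewise $T'=\{\tau,\kappa',\lambda'\}$, where $\kappa'$ has the same major as $\tau$ and is special or is the mate of $\tau$, while $\lambda'$ has the other major and is common.

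\smallskip
\textit{Suppose that $\tau$ has major $P$.} Then $\lambda=\lambda'$ and $\tau\in\{badc,cdab,dcba\}$.

If neither $\kappa$ nor $\kappa'$ is special, then $\kappa=badc$ and, as $\sigma\notin T'$, $\{\tau,\kappa'\}=\{cdab,dcba\}$. In that case $\lambda$ must have all four tails $da,cb,bc,ad$, which is impossible.

If one of them is special, then $\kappa=\kappa'$ by Claim A, and this type has no tail in $Q$. So $\lambda$ has both the tail $da$ of $\sigma$ and the tail of $\tau$ in $Q$. This excludes $\tau=dcba$, whose tail in $Q$ is $ad$. Thus $\tau$ has tail $dc$ but not $cd$, while $\sigma$ has tail $cd$ but not $dc$. A type with major $Q$ and tail $da$ has neither of these tails. So $\kappa$ has both, which is impossible.

\smallskip
\textit{Hence $\tau$ has major $Q$.} Then $\kappa'=\lambda$ and $\lambda'=\kappa$, so
\[
T=\{\sigma,\kappa,\lambda\},\qquad T'=\{\tau,\kappa,\lambda\},\qquad \tau\in\{adcb,dabc,bcda,cbad\}.
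\]
Suppose that $\lambda$ is special, so that it has no head or tail in $P$. Then the heads and tails of $\sigma$ in $P$ that $\kappa$ lacks must be supplied by $\tau$. We go through the list \eqref{eq:companions}. The type $badc$ lacks the tails $cd$ and $ba$. The type $bacd$ lacks head $ab$ and tail $ba$, the type $cdba$ lacks head $dc$ and tail $cd$, and the type $dcab$ lacks head $cd$ and tail $ba$. In none of these cases does a possible $\tau$ supply both. So $\kappa=abdc$, which lacks tail $cd$, and $\tau=dabc$. But now $\lambda$ must have both the tail $da$ of $\sigma$ and the tail $ad$ of $\tau$, which is impossible.

Thus $\lambda$ is not special. By the same argument with $T$ and $T'$ exchanged, neither is $\lambda'=\kappa$. So $\kappa=badc$, and $\lambda$ is the mate of $\tau$. Since $T'$ has tail $cd$, we get $\{\tau,\lambda\}=\{adcb,dabc\}$. Since $T$ has the tail $ad$ of $dabc$, we get $\lambda=dabc$. This is the stated configuration. \qed

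\proofof{Theorem~\ref{thm:id}}
By Lemma~\ref{lem:restrict}, we can apply Lemma~\ref{lem:four} to $T|_Y$ and $T'|_Y$ for every set $Y$ of four items.

(i) Lemma~\ref{lem:four}(i) gives $T|_Y=T'|_Y$ for all such $Y$. Suppose that $\sigma\in T'\setminus T$. For each member of $T$, choose a pair of items on which it disagrees with $\sigma$. Some set $Y$ of four items contains these pairs, and then $\sigma|_Y\notin T|_Y$, a contradiction. So $T'\subseteq T$. Hence $|T'|\leq2$, and by symmetry $T=T'$.

(ii) By (i), we may assume that $|T|=|T'|=3$. We first show that $T|_Y=T'|_Y$ for every set $Y$ of four items. If this fails for $Y$, then $T|_Y$ and $T'|_Y$ form the configuration of Lemma~\ref{lem:four}(ii). Its restrictions to the triples $S\subset Y$ are as follows.
\begin{center}
\begin{tabular}{c|c|c}
\hline
$S$&$T|_S$&$T'|_S$\\
\hline
$\{a,b,c\}$&$abc,\ bac$&$acb,\ bac,\ abc$\\
$\{a,b,d\}$&$abd,\ bad,\ dab$&$adb,\ bad,\ dab$\\
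$\{a,c,d\}$&$acd,\ adc,\ dac$&$adc,\ dac$\\
$\{b,c,d\}$&$bcd,\ bdc,\ dbc$&$dcb,\ bdc,\ dbc$\\
\hline
\end{tabular}
\end{center}
So $T|_S\neq T'|_S$ for every triple $S\subset Y$, and $|T|_S|=2$ for exactly one of them.

Add a fifth item to $Y$ to obtain a set $W$. Each of the five subsets of $W$ with four items contains a triple of $Y$, so $T$ and $T'$ have different restrictions to it. Each of them therefore carries the configuration of Lemma~\ref{lem:four}(ii), and contains exactly one triple $S$ with $|T|_S|=2$. Every triple of $W$ lies in exactly two of these five subsets. Counting incidences gives
\[
5=2\cdot\#\{S\subset W: |S|=3,\ |T|_S|=2\},
\]
which is impossible.

Now suppose that $\sigma\in T\setminus T'$, and let $T'=\{\tau^1,\tau^2,\tau^3\}$. Let $D_j$ be the nonempty set of pairs on which $\sigma$ and $\tau^j$ disagree. If two of these sets met, then some set $Y$ of four items would contain a pair from each $D_j$, and $\sigma|_Y\notin T'|_Y$. So $D_1,D_2,D_3$ are pairwise disjoint. Thus $\sigma$ ranks every pair as the majority of $T'$ does. This determines $\sigma$, and hence $T\subseteq T'\cup\{\sigma\}$.

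Take a pair in $D_j$. Since $T$ and $T'$ have the same restrictions to it, some member of $T$ ranks it as $\tau^j$ does. The only such order in $T'\cup\{\sigma\}$ is $\tau^j$. So $T$ contains $\tau^1,\tau^2,\tau^3$, and $\sigma$, contrary to $|T|=3$. Hence $T\subseteq T'$, and $T=T'$. \qed

\proofof{Theorem~\ref{thm:hide}}
Put $\alpha=yxZ$, $\beta=\rev Zyx$, $\gamma=yZx$, and $\sigma=xyZ$. Then
\[
\chi[\sigma_0]=\chi[\beta_{n-1}],\qquad \chi[\sigma_1]=\chi[\gamma_0].
\]
For $2\leq i\leq n-1$ we have $\sigma_i=Z_{i-2}\,yx$ and $\alpha_i=Z_{i-2}\,xy$, where $Z_j$ is the $j$-th compromise on $Z$. Also $\beta_0=\rev Zyx$ and $\alpha_{n-1}=\rev Zxy$. By \eqref{eq:exchange},
\[
\chi[\sigma_i]=\chi[\alpha_i]+\chi[\beta_0]-\chi[\alpha_{n-1}]\qquad(2\leq i\leq n-1).
\]
Let $\mu$ be full with types $\alpha,\beta,\gamma$. For each $i$, give weight $\varepsilon$ to $(\sigma,i)$, and subtract from $\mu$ the coefficients on the right side of the identity for $\chi[\sigma_i]$, multiplied by $\varepsilon$. This preserves the total weight and the RUM. For small $\varepsilon>0$, all the weights of the four types are positive. \qed

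\proofof{Corollary~\ref{cor:threshold}}
If the model identifies $k$ types, it identifies any smaller number. For $n\geq5$, apply Theorems~\ref{thm:id}(ii) and~\ref{thm:hide}. For $n=4$, apply Theorem~\ref{thm:id}(i) and Example~\ref{ex:exception}. For $n=3$, one type is identified by the theorem of Petralia stated in Section~\ref{sec:prelim}. Two are not. The six compromises on $abc$ and $bac$ are all six orders, and so are those on $acb$ and $cab$. With uniform weights, these two populations are equivalent. \qed

\proofof{Theorem~\ref{thm:known}}
In each part it suffices to show that $\sum_{\sigma\in T}\chi[\sigma_j]=\sum_{\sigma\in T'}\chi[\sigma_j]$ for every index $j$ to which $Pr$ may give positive probability.

(i) Partition $X$ into three blocks of at least two items. For $r=1,2,3$, fix two different words $B_r^0$ and $B_r^1$ that order block $r$. For $e\in\{0,1\}^3$, let $\sigma^e=B_1^{e_1}B_2^{e_2}B_3^{e_3}$. Put $\sigma^e$ in $T$ if $e_1+e_2+e_3$ is even, and in $T'$ otherwise.

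Fix $j$ and a menu $A$. Let $r$ be the block containing position $j+1$. Fix also $e_r$, and write $B_r^{e_r}=UV$, where $V$ starts at that position. The order $\sigma^e_j$ consists of the following segments: $V$, the later blocks, $\rev U$, and the earlier blocks read backwards. The set of items in each segment does not depend on the two remaining coordinates of $e$. The choice from $A$ is made in the first segment that meets $A$, so it depends on at most one of those coordinates. Given $e_r$, each remaining coordinate takes each value once among the even vectors, and once among the odd vectors. The two sums therefore agree on $A$.

(ii) Choose four items $a,b,c,d$, and arrange the others into words $L$ and $M$ of lengths $i-1$ and $n-i-3$. Let
\[
T=\{L\,abcd\,M,\ L\,badc\,M\},\qquad T'=\{L\,abdc\,M,\ L\,bacd\,M\}.
\]
These are the orders $LUVM$ with $U\in\{ab,ba\}$ and $V\in\{cd,dc\}$. If $j<i$, write $L=L'L''$ with $L'$ of length $j$. The $j$-th compromise is then $L''U$ followed by $VM\rev{L'}$. If $j>i$, it is $(VM)_{j-i-1}$ followed by $\rev U\,\rev L$. In both cases one part depends only on $U$ and the other only on $V$, so \eqref{eq:exchange} applies. \qed

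\proofof{Theorem~\ref{thm:reverse}}
(i) Let all types in $T$ rank $x$ above $y$, and all types in $T'$ rank $y$ above $x$. For $S\subseteq X\setminus\{y\}$, let $q(S)$ be the probability that $S$ is the set of items above $y$ in the maximized order. For every menu $A$ containing $y$,
\[
\rho_\mu(y,A)=\sum_{S\subseteq X\setminus A}q(S).
\]
By M\"obius inversion, $q$ is the same in both populations.

If $\sigma=x_1\cdots x_n$ and $y=x_j$, the set above $y$ in $\sigma_i$ is $\{x_{i+1},\dots,x_{j-1}\}$ for $i<j$, and $\{x_{j+1},\dots,x_n\}$ for $i\geq j$. So, in a full population, $q(S)>0$ if and only if, in some type, $S$ is a possibly empty block of consecutive items immediately before $y$, or is the set of all items after $y$.

Write the members of $T$ as $UxVyW$ and those of $T'$ as $U'yV'xW'$. Let $h$ and $h'$ be the largest lengths of $U$ and $U'$, respectively. Fix $UxVyW\in T$ and a factorization $U=U_1U_2$, and let $S$ be the set of items of $U_2xV$. Then $q(S)>0$. Since $S$ contains $x$, it cannot precede $y$ in a member of $T'$. So $S$ is the set of all items after $y$ in some member of $T'$, whose word $U'$ then consists of the items of $U_1$ and $W$. The $|U|+1$ factorizations give different members of $T'$. Therefore
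\[
|T'|\geq h+1\qquad\text{and}\qquad |U|+|W|\leq h'.
\]
Next, let $S$ be the set of items of $V$. Again $q(S)>0$. Since $S$ does not contain $x$, it is not the set of all items after $y$ in a member of $T'$. So it precedes $y$ in some member of $T'$, and $|V|\leq h'$. Hence
\[
n-2=|U|+|V|+|W|\leq2h'.
\]
Exchanging the roles of $(T,x)$ and $(T',y)$ gives $|T|\geq h'+1$ and $n-2\leq2h$. Thus $|T|\geq n/2$ and $|T'|\geq n/2$.

\medskip
(ii) We construct a full population with at most $4n-6$ types, all ranking $x$ above $y$, whose RUM is unchanged when the names $x$ and $y$ are exchanged. This population and its renamed copy prove the claim.

For $\sigma=x_1\cdots x_n$, attach the weight of $(\sigma,i)$ to the item $x_{i+1}$. Choices then follow a simple rule. The weight attached to an item goes to the first member of the menu at or after that item in $\sigma$. If there is none, it goes to the last member of the menu in $\sigma$.

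Let $m=n-2$ and $X=\{x,y,z_1,\dots,z_m\}$. For $0\leq t\leq m$, define
\[
\alpha^t=z_1\cdots z_t\;x\;z_{t+1}\cdots z_m\;y,\qquad
\beta^t=x\;z_1\cdots z_t\;y\;z_{t+1}\cdots z_m .
\]
In each of these orders attach weight $1$ to every item. In each $\alpha^t$, attach an additional weight $m+1$ to the first item and an additional weight $1$ to $y$. Call this the \textit{direct family}. The \textit{mirror family} is obtained by replacing every $z_j$ with $z_{m+1-j}$. Take both families, add the weights of repeated orders, and normalize. The population is full and unanimous on $x$ above $y$. Since $\alpha^0=\beta^m$, it has at most $2(2m+1)=4n-6$ types.

We check invariance with the unnormalized weights. There is nothing to check on singletons, or on menus containing neither $x$ nor $y$. From the menu $\{x,y\}$, the orders $\alpha^t$ and $\beta^t$ together give $t+m+3$ to $x$ and $2m-t+3$ to $y$. The differences $2t-m$ sum to zero, and the same holds in the mirror family.

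Now let $D$ be a nonempty subset of $\{z_1,\dots,z_m\}$. Let $f$ and $l$ be its smallest and largest indices, and put
\[
p=f-1,\qquad r=m-l,\qquad g_t=t-\max\big(\{0\}\cup\{j\leq t:z_j\in D\}\big).
\]
Passing to the mirror family exchanges the roles of $(z_f,p)$ and $(z_l,r)$.

\step{The menu $D\cup\{x,y\}$.}
We must show that $x$ and $y$ receive the same weight. In the direct family they receive the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\hline
&$x$&$y$\\
\hline
$\alpha^t$&$g_t+1+(m+1)\ind{t\leq p}$&$2+m-\max\{t,l\}$\\
$\beta^t$&$1$&$g_t+1+(m-t)\ind{t\geq l}$\\
\hline
\end{tabular}
\end{center}
We have
\[
\sum_{t=0}^m\big(m-\max\{t,l\}\big)+\sum_{t=l}^m(m-t)=lr+r(r+1)=(m+1)r.
\]
With $G=\sum_tg_t$, the totals are therefore $G+(m+1)(p+3)$ for $x$ and $G+(m+1)(r+3)$ for $y$. Their difference is $(m+1)(p-r)$, and the mirror family contributes the opposite amount.

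\step{The menus $D\cup\{x\}$ and $D\cup\{y\}$.}
It suffices to show that every member of $D$ loses the same weight when $x$ is added to the menu $D$ as when $y$ is added. For $t<l$, let $z(t)$ be the member of $D$ with the smallest index greater than $t$. In the direct family the added item takes the following weights.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\hline
&$x$ is added&$y$ is added\\
\hline
$\alpha^t,\ t<l$&$g_t+1+(m+1)\ind{t\leq p}$ from $z(t)$&$r+2$ from $z_l$\\
$\alpha^t,\ t\geq l$&$r+3$ from $z_l$&$r+3$ from $z_l$\\
$\beta^t,\ t<l$&$1$ from $z_f$&$g_t+1+\ind{t\leq p}$ from $z(t)$\\
$\beta^t,\ t\geq l$&$1$ from $z_f$&$r+1$ from $z_l$\\
\hline
\end{tabular}
\end{center}
Subtract the losses caused by $y$ from those caused by $x$, and sum over $t$. The terms $g_t+1$ cancel, and $z(t)=z_f$ for $t\leq p$. What remains is $m(p+1)+(m+1)$ at $z_f$, and
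\[
-l(r+2)-(r+1)^2=-\big(m(r+1)+(m+1)\big)
\]
at $z_l$. The two amounts are added if $f=l$. The mirror family contributes $m(r+1)+(m+1)$ at $z_l$ and $-\big(m(p+1)+(m+1)\big)$ at $z_f$. All the differences cancel, which completes the proof. \qed

\end{document}
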